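# Reliability, Conditioning, and Category

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a Borel set of binary data streams and a countable algebra of Borel hypotheses that includes the evidence propositions. We show that there is a prior whose posteriors reach the truth on every stream, in the sense of some Banach limit, exactly when a Baire category condition holds. When it fails, even finitely additive conditioning does no better in the worst case than answering 1/2, although methods that do not condition succeed in every such setting. This determines which classical Borel truth assignments can be defined as generalized limits of Bayesian acceptability. For a single hypothesis and ordinary convergence, we show that some countably additive prior tends to certainty exactly when the hypothesis is true if and only if the hypothesis is Π⁰₃ and is meager in the closure of its negation. For finitely additive priors, Π⁰₃ suffices. Priors are not required to be computable.

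## Three Theses about Conditioning

Someone who identifies rational acceptability with high conditional probability may be drawn to three theses.

(1) *Universality:* Whatever some inductive method can reliably do, some method that conditions on a prior can also do.

(2) *Truth as idealized credence:* Truth can be defined from conditional probabilities by passing to a suitable limit.

(3) *Indifference to additivity:* Requiring the prior to be countably additive costs nothing in reliability.

Putnam denied (1) in his critique of Carnap [Putnam 63]. Kelly, Juhl and Glymour reply that the advantage of Putnam's own method comes from an uncomputable oracle, which a conditionalizer could use equally well [Kelly, Juhl and Glymour 94]. They go on to give *transcendental deductions*, or necessary and sufficient conditions for reliable success, and they name Bayesian coherence as a constraint under which such results should be sought. They also examine the strategy behind (2), which they call the *Peirce reverse*. For two notions of limit, they show that the resulting truth or falsity can be inconsistent or ω-incomplete.

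Two questions remain. Might some other notion of limit rescue (2)? And what is the transcendental deduction for a scientist who conditions? The answers turn out to be connected. They are stated in terms of Baire category, and they cut across the usual hierarchies of complexity.

In Section I, we characterize the Borel settings in which a conditionalizer can reach the truth on every data stream in a generalized limit. In Section II, we apply the result to the Peirce reverse. In Section III, we return to ordinary convergence and find exactly what countable additivity costs in the weak verification of a single hypothesis.

## I. Conditioning and Generalized Limits

### I.A. Settings and Methods

A *data stream* is an element ε of 2^ω, and ε↾n is its initial segment of length n. For a finite binary sequence e, let |e| be its length and [e] the set of streams extending it. Say that e *meets* X if [e] ∩ X ≠ ∅. The closure of X in 2^ω is cl(X). We say that X is *meager in* C if X ∩ C is a countable union of sets nowhere dense in the subspace C.

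A *setting* is a pair (K, H). The background knowledge K is a nonempty Borel set of streams. The set H of *hypotheses* is a countable algebra of Borel subsets of K that contains each [e] ∩ K. We write ¬h for K − h, and T for the set of finite sequences that meet K. Inside a probability, [e] abbreviates [e] ∩ K.

An *assessor* α assigns a number α(h, e) ∈ [0, 1] to each h ∈ H and e ∈ T. It is a *conditionalizer* if, for each e ∈ T:

(B1) α(·, e) is a finitely additive probability on H.

(B2) α(·, e) is a weighted average of the α(·, e′), where e′ ranges over the one-step extensions of e in T.

(B3) α(h, e) = 0 unless e meets h.

A *prior* is a finitely additive probability P on the Borel subsets of K with P([e]) > 0 for each e ∈ T. We identify it with the conditionalizer α(h, e) = P(h | e). Conditions (B1)–(B3) also accommodate conditioning on evidence of probability zero.

The negative results need much less than probability. A *standard* says which hypotheses are *accepted* on each e ∈ T. It is *tenacious* if:

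(T1) Whenever h and h′, not necessarily distinct, are accepted on e, the sequence e meets h ∩ h′.

(T2) Whatever is accepted on e is accepted on at least one one-step extension of e in T.

Condition (T2) forbids only a retraction that will take place whatever is observed. An assessor accepts h on e when α(h, e) > 1/2, and in this sense every conditionalizer is tenacious. So is a hypothetico-deductivist who conjectures an entire stream in K and keeps it until it is refuted.

### I.B. Three Kinds of Success

Let err(h, ε, n) = |α(h, ε↾n) − 1_h(ε)|. The first criterion asks α to perform well against every chance law that might govern the data, however much that law disagrees with α's own expectations.

> α is *recurrently reliable* ⇔
> for each Borel probability Q on K,
> for each finite H₀ ⊆ H and each δ > 0,
> there are infinitely many N such that
> (1/N) Σ_{n<N} Σ_{h∈H₀} ∫ err(h, ε, n) dQ(ε) < δ.

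The second is what the Peirce reverse requires. A *Banach limit* is a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit.

> α *decides H in a generalized limit* ⇔
> there is a Banach limit L such that
> for each h ∈ H and each ε ∈ K,
> L_n α(h, ε↾n) = 1_h(ε).

The limit may depend on the setting, but a single limit must serve for all hypotheses and all streams. No null set is excused.

The third criterion mentions no limit at all.

> A standard *passes the two-stream test* ⇔
> for each h ∈ H and all ε, ε′ ∈ h,
> there are infinitely many n such that
> h is accepted on both ε↾n and ε′↾n.

This is a very weak demand. It is met if each truth is eventually always accepted, or is accepted with limiting frequency above 1/2, or is accepted at a set of stages belonging to some fixed free filter.

**Fact I.B.1.** *For an assessor, each of these criteria implies the next.*

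Suppose α is recurrently reliable. For h ∈ H, ε ∈ K and δ > 0, consider the set of N for which (1/N) Σ_{n<N} err(h, ε, n) < δ. Any finitely many such sets have infinite intersection, as we see by taking Q uniform on the streams involved. So they all belong to one nonprincipal ultrafilter. The limit of the averages (1/N) Σ_{n<N} a_n along this ultrafilter is the required Banach limit.

Next, suppose that L witnesses the second criterion and that ε, ε′ ∈ h. If h were accepted on both streams only finitely often, then α(h, ε↾n) + α(h, ε′↾n) would eventually be at most 3/2. But L gives this sequence the value 2. ∎

Without (B2), even the first criterion can always be met. Enumerate H as h₀, h₁, …. A *guess* of length k is a list γ = (U₀, …, U_{k−1}) of clopen sets. It is *right at* ε ∈ K if, for each j < k, ε ∈ U_j exactly when ε ∈ h_j. Call m *long enough for* γ if membership in each U_j depends only on the first m data. When |e| is long enough for γ, let γ(e) be the set of streams in K ∩ [e] at which γ is right. Then γ(e) ∈ H, and its members all agree on h₀, …, h_{k−1}. Fix a list γ₀, γ₁, … in which each guess occurs infinitely often.

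**Fact I.B.2.** *Let 1 ≤ ℓ_r < N_r, with ℓ_r/N_r → 0. Suppose that whenever a guess γ of length k is right at ε and j < k,*

max { err(h_j, ε, n) : ℓ_r ≤ n < N_r } → 0

*as r → ∞ through the indices with γ_r = γ. Then α is recurrently reliable.*

Let Q, k and δ be given. Borel sets can be approximated in measure by clopen sets, so some guess γ of length k is wrong with Q-probability less than δ. Let r run through the indices of γ. The average over n < N_r of Σ_{j<k} err(h_j, ε, n) is at most k, and it tends to 0 wherever γ is right. By bounded convergence, the lim sup of its expectation is at most kδ. Since k and δ are arbitrary, we are done. ∎

**Fact I.B.3.** *In every setting, some assessor satisfying (B1) and (B3) is recurrently reliable.*

Choose m_r ≥ 1 long enough for γ_r, with m_{r+1} > (r+1)m_r. On evidence e, adopt a stream in K ∩ [e] and report its truth values. If m_r ≤ |e| < m_{r+1} and γ_r(e) is nonempty, take this stream from γ_r(e). Fact I.B.2 applies with ℓ_r = m_r and N_r = m_{r+1}. ∎

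This method changes its mind by the calendar, which is just what a conditionalizer cannot do. The question is when that inability matters.

### I.C. A Transcendental Deduction

The answer is given by the following *category condition*.

> (C) For each h ∈ H,
> and each union V of members of H with V ⊆ h,
> ¬h is meager in cl(V).

Think of V as an infinite disjunction of hypotheses, each of which entails h. Then cl(V) is the set of streams on which this disjunction is never refuted. The condition says that counterexamples to h are topologically exceptional among those streams.

**Theorem I.C.1.** *For each setting (K, H), the following are equivalent.*

*(a) Condition (C) holds.*

*(b) Some countably additive prior is recurrently reliable.*

*(c) Some countably additive prior decides H in a generalized limit.*

*(d) Some tenacious standard passes the two-stream test.*

*If they fail, then for each conditionalizer and each δ > 0, there are an h ∈ H and a finitely supported Q on K such that ∫ err(h, ε, n) dQ > 1/2 − δ for all but finitely many n.*

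So there is no middle ground. Either a single prior recurrently drives its error toward zero against every chance law, or every conditionalizer does, in the worst case, no better than the constant answer 1/2. Moreover, countably additive conditioning is a universal architecture for these criteria among tenacious methods.

For ordinary convergence, conservatism is known to be harmless in considerable generality. A Baire class one function on a compact metric space can be recovered from its values at the "first returns" of a fixed sequence of points [Darji and Evans 95], and conservative belief revision solves every problem that is solvable in the limit [Baltag, Gierasimczuk and Smets 16]. For Bayesian methods, see [Juhl 93] and [Kelly 96]. The price of Bayesianism found in [Osherson, Stob and Weinstein 88] is paid by computable agents. In Theorem I.C.1, computability plays no role.

That generalized limits of continuous functions reach far beyond Baire class one is due to Katětov [Katětov 72]; see also [Debs and Saint Raymond 09]. Fact I.B.3 is a variation on this theme. That work imposes no condition like (B2).

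Category arguments against Bayesian convergence appear in [Freedman 65] and [Belot 13]. They show that posteriors oscillate in a topologically typical case. Oscillation alone cannot prove our theorem, since a generalized limit may ignore it. One has to coordinate the oscillations on different streams.¹

Fact I.B.1 gives (b) ⇒ (c) ⇒ (d). We prove (d) ⇒ (a) and the final assertion in I.D, and (a) ⇒ (b) in I.E and I.F.

### I.D. The Relay Argument

Putnam's demon constructs one data stream. Ours constructs several, and lets them take turns.

**Fact I.D.1.** *Let C ⊆ 2^ω be closed, and let X be a Borel set that is not meager in C. Let S be a set of finite sequences such that*

*(i) each member of S meets C;*

*(ii) each member of S has a one-step extension in S;*

*(iii) each sequence that meets C has an extension in S.*

*Then for each k ≥ 2 there are ε₁, …, ε_k ∈ X such that, for all sufficiently large n, we have ε_i↾n ∈ S for at least k − 1 values of i.*

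Since X has the Baire property in C, there are a sequence e₀ meeting C and open sets O₀, O₁, …, each dense in C ∩ [e₀], such that

C ∩ [e₀] ∩ ⋂_m O_m ⊆ X.

Start k sequences at a common member of S extending e₀. List the pairs (i, m) with 1 ≤ i ≤ k and m ∈ ω, and treat them one at a time. At the start of each step, the k sequences belong to S and have equal length.

At the step for (i, m), the i-th sequence meets C ∩ [e₀] by (i). So it has a proper extension e that meets C and has [e] ⊆ O_m. Extend it to e, and then by (iii) to a member of S. Use (ii) to bring each other sequence to the same length, one datum at a time, without leaving S.

Each resulting stream lies in C, in [e₀], and in every O_m. So it lies in X. At each length after the start, at most one sequence is outside S. ∎

Now suppose that (C) fails for h and V = ⋃_i V_i, where each V_i ∈ H. Consider any tenacious standard. There are two cases.

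In the first case, some hypothesis is accepted only finitely often along some stream ε on which it is true. Then the two-stream test fails with ε′ = ε. If the standard comes from a conditionalizer, its error on that hypothesis and that stream is eventually at least 1/2.

In the second case, each hypothesis is accepted infinitely often wherever it is true. Let C = cl(V), let X = ¬h, and let S be the set of e ∈ T on which some V_i is accepted. Conditions (i) and (ii) follow from (T1) and (T2). For (iii), a sequence meeting C is extended by a stream in some V_i, and V_i is accepted infinitely often along that stream.

By (T1), ¬h is accepted on no member of S. So Fact I.D.1 yields k streams on which ¬h is true, such that at each late stage ¬h goes unaccepted on at least k − 1 of them. With k = 2, the two-stream test fails. For a conditionalizer, take Q uniform on the list ε₁, …, ε_k. The expected error on ¬h is eventually at least (k − 1)/2k, and k may be as large as we like.

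This proves (d) ⇒ (a) and the final assertion of the theorem. ∎

### I.E. Crucial Tests

For the converse, we turn (C) into something that a method can use. A *system of crucial tests* assigns to each nonempty V ∈ H a finite sequence t(V) meeting V, in such a way that

> for each h ∈ H and each ε ∈ ¬h,
> only finitely many nonempty V ∈ H
> satisfy both V ⊆ h and ε ∈ [t(V)].

A false hypothesis may pass its test. But infinitely many hypotheses with a common false consequence cannot all pass theirs.

**Theorem I.E.1.** *If (C) holds, there is a system of crucial tests.*

For each nonempty h ∈ H, define a game G(h). Let s₋₁ be the empty sequence. In round i, the demon plays a nonempty V_i ∈ H with V_i ⊆ h ∩ [s_{i−1}]. The scientist answers with a proper extension s_i of s_{i−1} that meets V_i. Both players always have a legal move. The *outcome* is the stream ⋃_i s_i, and the demon wins if it belongs to ¬h = K − h.

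There are countably many possible moves and the payoff is Borel. By Borel determinacy [Martin 75], one player has a winning strategy. We first show that it is the scientist.

Suppose instead that σ wins for the demon. By a *position*, we mean a finite play that follows σ and ends with a move of the demon. For a position p, let V_p be that move, and let s_p be the scientist's last move, or the empty sequence if there is none. Put

R_p = cl( ⋃ { V_q : q is a position and q ⊇ p } ).

*Step 1: Each position p has an extension q such that cl(V_q) is nowhere dense in R_p.*

By (C), there are closed sets F₀, F₁, …, nowhere dense in R_p, that cover ¬h ∩ R_p. If the claim fails for p, then no V_q with q ⊇ p is included in any F_m. So the scientist can play on from p, choosing as her m-th further move a sequence s with [s] ∩ F_m = ∅. Each of her moves meets R_p, so the outcome lies in R_p. It lies in no F_m, so it is not in ¬h. This contradicts the choice of σ.

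Fix such an extension q(p) for each p, and write D_p for cl(V_{q(p)}).

*Step 2: Each position p has proper extensions p₀, p₁, … such that the sets [s_{p_i}] are pairwise disjoint, and each sequence meeting D_p is an initial segment of some s_{p_i}.*

List the sequences meeting D_p as e₀, e₁, …. Suppose that p_j has been chosen for j < i, with [s_{p_j}] disjoint from D_p. The open set

O = [e_i] − ⋃_{j<i} [s_{p_j}]

contains a point of D_p, and D_p is a closed, nowhere dense subset of R_p. Hence the open set O − D_p intersects R_p. It therefore intersects V_r for some position r ⊇ p. At r, let the scientist make a legal move s with [s] ⊆ O − D_p, and let σ reply. Call the resulting position p_i. This completes Step 2. We call the p_i the *successors* of p.

*Step 3: Condition (C) fails.*

Let generation 0 consist of the initial position, and let generation n + 1 consist of the successors of members of generation n. Let V be the union of the sets V_{q(p)} over all generations. Then V is a nonempty union of hypotheses, and V ⊆ h. Let O_n be the union of the [s_p] for p in generation n. The sets O_n are open and decreasing.

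If e meets V_{q(p)}, then e is an initial segment of s_{p′} for some successor p′ of p. Since V_{q(p′)} ⊆ [s_{p′}], the sequence e also meets V_{q(p′)}. By iteration, each sequence that meets V meets V ∩ O_n for every n. So each O_n is dense in cl(V).

The sets [s_p] in a given generation are pairwise disjoint. A stream ε in ⋂_n O_n therefore determines an infinite chain of positions. Their union is a play that follows σ and has outcome ε, so ε ∈ ¬h. Thus ¬h is comeager in the nonempty compact set cl(V), contrary to (C).

So the scientist has a winning strategy in each G(h). Fix one for each h.

*Step 4: The strategies can be merged.*²

List the nonempty members of H without repetition as W₀, W₁, …. We define t(W_n) at stage n. Along the way we keep a finite store of finite plays. Each belongs to some game G(W_j), follows the scientist's winning strategy, and is either empty or ends with her move. The *last sequence* of a stored play is that move, or the empty sequence if the play is empty.

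At stage n, begin with a sequence u that meets W_n and is longer than the last sequence of every stored play. Go through the plays stored at earlier stages, one at a time. Suppose the current play belongs to G(W_j), that W_n ⊆ W_j, and that its last sequence is an initial segment of u. Then W_n ∩ [u] is a legal next move for the demon. Let s be the answer of the scientist's strategy, and add the extended play to the store. Since s meets W_n ∩ [u], it is comparable with u. Replace u by the longer of the two, which still meets W_n. If the current play does not satisfy these conditions, skip it.

When all these plays have been considered, set t(W_n) = u, and add the empty play of G(W_n) to the store.

Now fix j. Suppose there are infinitely many n with W_n ⊆ W_j and ε ∈ [t(W_n)]. Let n₁ < n₂ < … be those above j. The empty play of G(W_j) is extended at stage n₁ to a play whose last sequence is an initial segment of ε. At stage n₂, every value of u is a longer initial segment of ε, so that play is extended in turn, again along ε. Continuing, we obtain an infinite play of G(W_j) that follows the winning strategy and has outcome ε. Hence ε ∉ ¬W_j, as required. ∎

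### I.F. A Bayesian Architecture

We next need a way of building priors. Suppose a scientist holds a provisional probability measure, conditions it for as long as possible, and adopts a new one only when she sees data of probability zero. A single prior can imitate her.

To be precise, define the *fresh* sequences by recursion. The empty sequence is fresh. Each fresh s is assigned a finitely additive probability ν_s on the Borel subsets of K, with ν_s([s]) = 1. We require ν_s to be a finite mixture of two-valued measures, such as point masses. The minimal extensions e ∈ T of s with ν_s([e]) = 0 are then fresh, and are called the *children* of s.

For e ∈ T, let s(e) be the longest fresh initial segment of e. Then ν_{s(e)}([e]) > 0, since otherwise e would extend a child of s(e).

**Fact I.F.1.** *There is a prior P, countably additive if each ν_s is, such that for each e ∈ T and each Borel X ⊆ K,*

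|P(X | e) − ν_{s(e)}(X | e)| ≤ 2^{−|e|}.

Let a_s be the least positive value of ν_s. Give the empty sequence weight 1, and give each child s′ of s the weight

w_{s′} = 4^{−|s′|} w_s a_s / 2.

The children of s of length greater than n have total weight at most 2^{−n} w_s a_s / 2. In particular, all its children together weigh at most w_s/2. So any fresh s, together with all its descendants, weighs at most 2w_s. Let P be the normalization of Σ_s w_s ν_s.

Fix e ∈ T and put s = s(e). The term for s gives [e] mass at least w_s a_s. The ancestors of s give it none. Nor do the fresh sequences that are neither ancestors nor descendants of s, since they are incomparable with s. A descendant of s can contribute only if it is, or descends from, a child of s that properly extends e. These descendants have total weight at most 2^{−|e|} w_s a_s.

So P([e]) > 0, and P(· | e) is a mixture in which ν_s(· | e) has weight at least 1 − 2^{−|e|}. ∎

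We can now prove (a) ⇒ (b). The plan is to follow the calendar of Fact I.B.3 whenever the data leave us free to do so. When they do not, we hold an old conjecture that has passed a crucial test.

Assume (C), and let t be a system of crucial tests. We choose numbers

1 ≤ m₀ < ℓ₀ < m₁ < ℓ₁ < …

and, for each s ∈ T, a nonempty V_s ∈ H with V_s ⊆ [s], so that:

1. m_r is long enough for γ_r, and m_{r+1} > (r+1)ℓ_r.
2. For each j ≤ |s|, V_s is included in h_j or in ¬h_j.
3. If m_r ≤ |s| < m_{r+1} and γ_r(s) is nonempty, then V_s ⊆ γ_r(s).
4. ℓ_r ≥ |t(V_s)| whenever |s| < m_r.

There is no circularity. Once m_r is chosen, we choose the remaining V_s with |s| < m_r, then ℓ_r, and then m_{r+1}.

Pick a stream q_s ∈ V_s ∩ [t(V_s)]. For fresh s, let ν_s be the point mass at q_s. Let P be the countably additive prior provided by Fact I.F.1.

*Claim.* Fix ε ∈ K and j. For all sufficiently large r, if γ_r has length greater than j and is right at ε, then q_{s(ε↾n)} agrees with ε on h_j whenever ℓ_r ≤ n < m_{r+1}.

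If ε has a last fresh initial segment s, then ε = q_s and the claim is immediate. So suppose that ε has infinitely many. Let h be whichever of h_j and ¬h_j is false on ε.

The sets V_s for fresh initial segments s of ε are distinct, because q_s belongs to V_s and extends no later fresh segment. By the defining property of t, only finitely many of them satisfy both V_s ⊆ h and ε ∈ [t(V_s)]. Take r so large that, for n ≥ ℓ_r, the segment s(ε↾n) lies beyond these exceptions and has length at least j.

Let ℓ_r ≤ n < m_{r+1}, and put s = s(ε↾n). Note that ε↾n is an initial segment of q_s.

If |s| < m_r, then t(V_s) is an initial segment of q_s of length at most n, by condition 4. So ε ∈ [t(V_s)], and hence V_s is not included in h. By condition 2, V_s ⊆ ¬h.

If |s| ≥ m_r, then m_r ≤ |s| < m_{r+1} and ε ∈ γ_r(s). By condition 3, V_s ⊆ γ_r(s) ⊆ ¬h.

In both cases q_s ∈ ¬h, which proves the claim.

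By Fact I.F.1, the error of P on h_j at the stages in the claim is at most 2^{−ℓ_r}. So Fact I.B.2 applies with N_r = m_{r+1}, and P is recurrently reliable. This completes the proof of Theorem I.C.1. ∎

## II. Truth as Idealized Credence

### II.A. Category versus Complexity

For a single hypothesis, condition (C) takes a simple form.

**Corollary II.A.1.** *Let H be generated by one Borel hypothesis h and the evidence propositions. Then (C) holds if and only if ¬h is meager in cl(h) and h is meager in cl(¬h).*

(⇒) Take V = h, and then V = ¬h.

(⇐) Let h′ ∈ H, and let V ⊆ h′ be a union of hypotheses. There is an n such that, within each [e] with |e| = n, the set h′ coincides with ∅, K, h or ¬h. Meagerness can be checked within each such [e] separately. The first two cases are trivial, and the last two are symmetric. In the third, V ∩ [e] = h ∩ U for some open U. The set U ∩ cl(h) is open in cl(h), and it is a dense open subset of cl(h ∩ U). So ¬h is meager in cl(h ∩ U). ∎

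When K = 2^ω, the condition says that *the hypothesis and its negation are both Baire spaces*. It fails for "only finitely many 1's occur," which is Σ⁰₂. Yet it holds for hypotheses of arbitrarily high Borel complexity.

To see this, let Z be the set of streams with 0 at every even position. For a stream outside Z, consider the least n with a 1 at position 2n, and put the stream in E₀ or E₁ according to the parity of n. Each E_i is open and has closure E_i ∪ Z. Hence h = E₀ ∪ A satisfies the corollary for every Borel A ⊆ Z.

This example also shows why (C) needs infinite disjunctions. Let A be countable and dense in Z. If we add to the algebra finitely many singletons from A, then each union V of hypotheses still includes a dense open subset of cl(V), so (C) survives. If we add all of them, (C) fails for V = A. Thus a conditionalizer may be able to handle each finite part of a language without being able to handle the whole.

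Background knowledge can help a great deal. Let K be the set of streams that have a limiting relative frequency. Let H be generated by the evidence propositions and any countable collection of Borel hypotheses about the value of that frequency. Each nonempty member of H is dense in a clopen set, so each cl(V) is the closure of an open set. Since K is meager in 2^ω, condition (C) holds. One prior and one Banach limit then settle all of these hypotheses on every stream in K.

Expressive power, on the other hand, can remove the whole benefit of generalized limits. Suppose that K is closed and that some h ∈ H is not Δ⁰₂. By Hausdorff's theorem on resolvable sets, h and ¬h are both dense in some nonempty closed D ⊆ K. If H contains such a D, then (C) fails: applied to D ∩ h and to D ∩ ¬h, it would make D meager in itself.

### II.B. The Peirce Reverse

So far, hypotheses have come with truth conditions. In the Peirce reverse, the standard comes first and the truth conditions are derived from it. We should therefore drop (B3), which presupposes them.

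Fix a countable propositional language. A *Bayesian standard* is a function α(φ, e), defined for all sentences φ and all finite binary sequences e, that satisfies (B1) and (B2). Here (B1) means that α(·, e) is a probability on sentences that respects propositional logic.

A *classical Borel truth assignment* gives each sentence φ a Borel set ‖φ‖ ⊆ 2^ω, with the connectives read as Boolean operations, and with each [e] among the sets assigned.

**Theorem II.B.1.** *For a classical Borel truth assignment, the following are equivalent.*

*(a) There are a Bayesian standard α and a Banach limit L such that, for each φ,*

‖φ‖ = { ε : L_n α(φ, ε↾n) = 1 }.

*(b) There is a Bayesian standard such that, whenever ε, ε′ ∈ ‖φ‖, the sentence φ is accepted on both ε↾n and ε′↾n for infinitely many n.*

*(c) The algebra of sets ‖φ‖ satisfies (C), with K = 2^ω.*

Theorem I.C.1 gives (c) ⇒ (a), and the argument for Fact I.B.1 gives (a) ⇒ (b).

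Suppose that α witnesses (b), but that (C) fails for ‖φ‖ and V = ⋃_i ‖φ_i‖. Put ψ_i = φ_i ∧ φ, so that ‖ψ_i‖ = ‖φ_i‖. Let C = cl(V), and let S be the set of e such that α(ψ_i, e) > 1/2 for some i.

We check the conditions of Fact I.D.1. Condition (ii) follows from (B2), and (iii) follows from (b). For (i), suppose α(ψ_i, e) > 1/2. Repeated use of (B2) yields a stream through e along which ψ_i remains accepted forever. There ¬ψ_i is accepted only finitely often, so by (b) it is not true. Hence the stream lies in ‖ψ_i‖, and e meets C.

Fact I.D.1 now yields two streams in ‖¬φ‖ such that, at each late stage, φ has probability above 1/2 on at least one. This contradicts (b) for ¬φ. ∎

An internal realist might accept truth-value gaps, or a notion of truth that is not Borel. Neither concession restores ω-completeness. Let θ_n be the sentence "at least n 1's occur," and let θ_∞ be "infinitely many 1's occur."

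**Theorem II.B.2.** *Let α be a Bayesian standard for a language containing these sentences. Let truth be any relation between streams and sentences such that:*

*(i) a sentence true on ε and on ε′ is accepted on both ε↾n and ε′↾n for infinitely many n;*

*(ii) θ_n is true on the streams with at least n 1's, and ¬θ_n is true on the others;*

*(iii) ¬θ_∞ is true wherever some ¬θ_n is true.*

*Then there is a stream on which every θ_n is true but θ_∞ is not.*

Let C = 2^ω, let X be the comeager set of streams with infinitely many 1's, and let S be the set of e with α(¬θ_∞, e) > 1/2. Any e can be continued with 0's forever. On that stream ¬θ_∞ is true, so e has an extension in S. The other two conditions of Fact I.D.1 are immediate.

We obtain two streams in X on which θ_∞ is simultaneously accepted only finitely often. By (i), θ_∞ is not true on both. By (ii), every θ_n is true on both. ∎

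Theorem II.1 and Fact II.2 of [Kelly, Juhl and Glymour 94] concern arbitrary counting methods and two particular notions of limit. Theorem II.B.2 concerns Bayesian standards and every notion of limit that passes the two-stream test. Some restriction on the standard is necessary. By Facts I.B.1 and I.B.3, a standard that is coherent at each moment can have the full classical truth about any countable Borel language as its generalized limit. The obstacle is coherence *through time*.

## III. Weak Verification and Countable Additivity

### III.A. The Cost of Countable Additivity

In Theorem I.C.1, countable additivity made no difference. It does make one for a criterion that Kelly, Juhl and Glymour study. Let K be a nonempty Borel set of streams, and let h ⊆ K be a single Borel hypothesis.

> α *weakly verifies* h given K ⇔
> for each ε ∈ K,
> ε ∈ h if and only if α(h, ε↾n) → 1.

Their Theorem II.3, relativized to an oracle, says that some assessor weakly verifies h exactly when h is Π⁰₃ in K. Here this means that h is the intersection of K with an F_σδ set.

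**Theorem III.A.1.**

*(a) Some finitely additive prior weakly verifies h given K ⇔ h is Π⁰₃ in K.*

*(b) Some countably additive prior weakly verifies h given K ⇔ h is Π⁰₃ in K and h is meager in cl(¬h).*

The necessity of the category condition in (b) is a local form of the argument in [Belot 13]. The main point is that there is no further obstacle. For K = 2^ω, part (b) characterizes the Borel sets that coincide with their own sets of density points under some measure of full support. Density sets for the fixed coin-tossing measure are studied in [Andretta and Camerlo 13]. For other effects of finite additivity on convergence, see [Juhl and Kelly 94] and [Elga 16].

Write g for ¬h.

(⇒) In both parts, convergence to 1 is a Π⁰₃ condition on ε.

Suppose also that P is countably additive. If e meets g, then P(g ∩ [e]) > 0, since otherwise P would be certain of h forever along a stream in g. By Lévy's zero-one law, e has arbitrarily long extensions e′ with P(g | e′) > 1/2, and each of these meets g. So for each m, the open set

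⋃ { [e′] : e′ ∈ T, |e′| ≥ m, and P(g | e′) > 1/2 }

is dense in cl(g). No stream in h belongs to all of these sets. Hence h is meager in cl(g).

(⇐) Write g = K ∩ ⋃_k G_k, where each G_k is G_δ. Like any G_δ set, G_k consists of the streams that have infinitely many initial segments in some set S_k. Let d(e) = 2^{−k} for the least k ≤ |e| with e ∈ S_k, and let d(e) = 2^{−|e|} if there is none. For ε ∈ K, we have d(ε↾n) → 0 exactly when ε ∈ h.

We use the architecture of I.F. Put c_s = 1 for the empty sequence. If s is a child of s⁻, let c_s be the greatest value of d(e) with s⁻ ⊊ e ⊆ s. Then:

(∗) If ε ∈ K has infinitely many fresh initial segments s, then c_s → 0 along them exactly when ε ∈ h.

If a fresh s meets only one of h and g, let ν_s be any point mass in K ∩ [s]. If it meets both, we will choose a stream q_s ∈ g ∩ [s] and a two-valued measure μ_s with μ_s(h ∩ [s]) = 1. Writing δ_q for the point mass at q, we then put

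ν_s = (μ_s + c_s δ_{q_s}) / (1 + c_s).

Let β(e) = ν_{s(e)}(g | e). By Fact I.F.1, it suffices to arrange that β(ε↾n) → 0 exactly when ε ∈ h.

The danger is that the data eliminate μ_s while leaving q_s alive, so that a slight doubt about h becomes a certainty. We therefore make μ_s accompany q_s for as long as necessary.

*The choice for (b).* Cover h ∩ cl(g) by an increasing sequence of closed, nowhere dense subsets F_m of cl(g). Since g is dense in its closure, we can choose q_s ∈ g ∩ [s] outside F_{|s|}. Choose an initial segment u_s of q_s that extends s and has [u_s] ∩ F_{|s|} = ∅. Let v_s be the longest initial segment of u_s that meets h. It extends s. Let μ_s be the point mass at some p_s ∈ h ∩ [v_s].

If ε ∈ K has a last fresh initial segment s, then ε is an atom of ν_s, and β(ε↾n) is eventually 1_g(ε). So suppose that ε has infinitely many fresh segments s.

If ε ∈ g, then β(s) ≥ c_s/(1 + c_s) at each of them. By (∗), β does not tend to 0.

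If ε ∈ h − cl(g), then β is eventually 0.

Finally, let ε ∈ h ∩ cl(g). For all sufficiently long s we have ε ∈ F_{|s|}, so ε does not extend u_s. Consider an initial segment e of ε with s(e) = s. If e is not an initial segment of q_s, then β(e) = 0. If it is, then e is an initial segment of u_s that meets h. It is then an initial segment of v_s, and hence of p_s, so β(e) = c_s/(1 + c_s). By (∗), β tends to 0.

*The choice for (a).* Take any q_s ∈ g ∩ [s]. If q_s ∉ cl(h), let v_s be its longest initial segment meeting h, and let μ_s be the point mass at some p_s ∈ h ∩ [v_s]. If q_s ∈ cl(h), let μ_s be the two-valued measure of an ultrafilter on K that contains each set h ∩ [q_s↾n]. In both cases, μ_s([e]) = 1 for each initial segment e of q_s that meets h.

It follows that β(e) ≤ c_{s(e)} whenever e meets h. Also, β(s) ≥ c_s/(1 + c_s) at each fresh s that meets g. By (∗), this settles the streams with infinitely many fresh segments.

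Suppose, then, that ε has a last fresh segment s. If s meets only one of h and g, there is nothing to prove. Otherwise, either ε = p_s and β is eventually 0, or ε = q_s and β remains at least c_s/(1 + c_s) > 0 from s on. ∎

### III.B. The Three Theses Revisited

Let K = 2^ω. The hypothesis that the limiting relative frequency exists and equals 1/2 is Π⁰₃ and meager. So some countably additive prior tends to certainty in it on exactly the streams where it is true. No countably additive prior does the same for the simpler hypothesis that infinitely many 1's occur. A finitely additive prior can, and so can an elementary computable method that counts the 1's.³

The following table collects the results, for binary data and Borel K.

| Task | Some assessor | Some finitely additive prior | Some countably additive prior |
|---|---|---|---|
| Decide a countable Borel algebra in a generalized limit | always | (C) | (C) |
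| Weakly verify one Borel hypothesis h | Π⁰₃ in K | Π⁰₃ in K | Π⁰₃ in K, and h meager in cl(¬h) |

For generalized limits, thesis (1) holds exactly in the settings that satisfy (C). Elsewhere Putnam's conclusion is correct, and no oracle can repair the deficit. Thesis (2) holds for exactly those classical Borel truth assignments that satisfy (C), and this excludes any that gives "infinitely many 1's occur" its ordinary meaning. Thesis (3) is correct for decision in a generalized limit and false for weak verification.

We have not characterized what computable priors can do, nor which families of hypotheses a single prior can weakly verify. The proofs above leave both questions open.

## Notes

1. If the two-stream test is weakened by requiring ε = ε′, then some countably additive prior passes it in every setting. List H so that each member recurs infinitely often. In the architecture of I.F, let a fresh sequence with j ancestors conjecture a stream in the j-th hypothesis whenever it can.

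2. Bookkeeping of this kind is familiar from the reduction of strategies to stationary strategies in Banach–Mazur games. Compare [Galvin and Telgársky 86].

3. The method is due to Jeff Paris, as reported in [Kelly, Juhl and Glymour 94].

## References

[Andretta and Camerlo 13] A. Andretta and R. Camerlo, "The descriptive set theory of the Lebesgue density theorem," *Advances in Mathematics* 234 (2013), 1–42.

[Baltag, Gierasimczuk and Smets 16] A. Baltag, N. Gierasimczuk and S. Smets, "On the solvability of inductive problems: a study in epistemic topology," *Electronic Proceedings in Theoretical Computer Science* 215 (2016), 81–98.

[Belot 13] G. Belot, "Bayesian orgulity," *Philosophy of Science* 80 (2013), 483–503.

[Darji and Evans 95] U. Darji and M. Evans, "Recovering Baire 1 functions," *Mathematika* 42 (1995), 43–48.

[Debs and Saint Raymond 09] G. Debs and J. Saint Raymond, "Filter descriptive classes of Borel functions," *Fundamenta Mathematicae* 204 (2009), 189–213.

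[Elga 16] A. Elga, "Bayesian humility," *Philosophy of Science* 83 (2016), 305–323.

[Freedman 65] D. Freedman, "On the asymptotic behavior of Bayes estimates in the discrete case II," *Annals of Mathematical Statistics* 36 (1965), 454–456.

[Galvin and Telgársky 86] F. Galvin and R. Telgársky, "Stationary strategies in topological games," *Topology and its Applications* 22 (1986), 51–69.

[Juhl 93] C. Juhl, "Bayesianism and reliable scientific inquiry," *Philosophy of Science* 60 (1993), 302–319.

[Juhl and Kelly 94] C. Juhl and K. Kelly, "Realism, convergence, and additivity," *PSA 1994*, vol. 1.

[Katětov 72] M. Katětov, "On descriptive classification of functions," in *General Topology and its Relations to Modern Analysis and Algebra III*, Academia, Prague, 1972, 235–242.

[Kelly 96] K. Kelly, *The Logic of Reliable Inquiry*, Oxford University Press, 1996.

[Kelly, Juhl and Glymour 94] K. Kelly, C. Juhl and C. Glymour, "Reliability, realism, and relativism," in P. Clark and B. Hale (eds.), *Reading Putnam*, Blackwell, 1994.

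[Martin 75] D. A. Martin, "Borel determinacy," *Annals of Mathematics* 102 (1975), 363–371.

[Osherson, Stob and Weinstein 88] D. Osherson, M. Stob and S. Weinstein, "Mechanical learners pay a price for Bayesianism," *Journal of Symbolic Logic* 53 (1988), 1245–1251.

[Putnam 63] H. Putnam, "'Degree of confirmation' and inductive logic," in P. Schilpp (ed.), *The Philosophy of Rudolf Carnap*, Open Court, 1963.
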